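\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\poa}{\textup{PoA}}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\eoe}{\hfill$\triangleleft$}

\begin{document}
\title{A Short Proof for the Sequential Price of Anarchy of Symmetric Set Packing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a set packing game, selfish players claim disjoint sets of items with nonnegative weights. De Jong and Uetz showed that for symmetric games in which players move in turn, the price of anarchy of $\alpha$-approximate subgame perfect equilibria is $\sqrt[\alpha]{e}/(\sqrt[\alpha]{e}-1)$, for every $\alpha\ge1$. We give a short proof. The lower bound comes from cutting an interval into jobs whose weights equal their lengths, so that the equilibrium condition takes one line to check. The upper bound is the classical greedy recurrence. The two match in every step, which also gives the exact ratio for any fixed number of players and of sets per player. In addition, we reprove the bound $\alpha+(n-k)/(n-1)$ for $k$-collusion equilibria of $n\ge2$ players, and show that scheduling games on unrelated machines attain it.
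\end{abstract}

\section{Introduction}
Set packing asks for many disjoint members of a given family of sets, and is among the classical $\mathsf{NP}$-complete problems~\cite{Karp}. De Jong and Uetz~\cite{JU} turned its weighted version into a game. Each of $n$ players has a downward closed family of feasible sets, no item may be taken twice, and a player earns the weight of the items she takes. The leading example is throughput scheduling, where items are jobs with deadlines and a player may take any set of jobs that her machines can finish on time.

The price of anarchy~\cite{KP} compares the weight of an optimal packing with that of a worst equilibrium. If players settle for a $1/\alpha$ fraction of their best response, it equals $\alpha+1$ for Nash equilibria. The central result of~\cite{JU}, Theorem~6 there, is that it drops to $\sqrt[\alpha]{e}/(\sqrt[\alpha]{e}-1)$ for subgame perfect equilibria of symmetric games with sequential moves. Here symmetric means that player $i$ may take $x_i$ sets from a family common to all players.

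Our contribution is a short, self-contained proof of this theorem, for all real $\alpha\ge1$ and all positive integers $x_i$. It rests on a simple fact: if the weight of every job equals its processing time, then a machine cannot earn more than the latest deadline among the jobs that are left. We place the deadlines so that the jobs with the latest deadline are worth exactly a $1/\alpha$ fraction of this bound whenever a player moves. The equilibrium can then be written down, and its value read off. Cutting the jobs further gives the exact ratio for each fixed $(x_1,\dots,x_n)$, and shows that unit jobs suffice for the limiting value, as they do in~\cite{JU}.

A separate section treats the other long proof in~\cite{JU}, on coalitions of up to $k$ out of $n\ge2$ players. That paper reports that no tight scheduling instance was found for this case. We give one, on unrelated machines.

\section{Motivation \& Related Work}
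Subgame perfection is due to Selten~\cite{Selten}, and the sequential price of anarchy to Paes Leme et al.~\cite{PST}. Throughput scheduling games were studied in~\cite{JUW} and then generalized in~\cite{JU}. All numbering and comparisons below refer to the 2017 preprint~\cite{JU}; we have not consulted the later journal version~\cite{JU20}.

For the lower bound, de Jong and Uetz fix an instance with $n^2$ unit jobs and estimate the outcome of greedy play. This involves rounding each player's share, a fractional count of the players that use each deadline, the comparison of a harmonic sum with an integral, and an inversion of the resulting inequality. For the upper bound, they derive a recurrence and compare it with one in unit steps, using a nested induction, two auxiliary lemmas and the monotonicity of a sequence. The proof below keeps the recurrence and needs none of the other steps.

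The closest earlier work outside game theory is the analysis of the greedy algorithm for coverage problems. The recurrence goes back to Cornu\'ejols et al.~\cite{CFN} and Nemhauser et al.~\cite{NWF}. Hochbaum and Pathria~\cite{HP} treat approximate greedy steps, and Bar-Noy et al.~\cite{BGNS} apply the recurrence to identical machines. For greedy steps that select several sets at once, see~\cite{NWF,JM}, and~\cite{UWM} for recent exact worst cases. Our upper bound is this classical argument, and we claim no novelty for it.

The pattern behind our lower bound is also classical~\cite{CFN,HP}: items form a grid with geometrically changing weights, the optimum takes the rows, and the greedy algorithm takes the columns. In that form, one lists the feasible sets and compares each chosen column with the remaining rows and columns. The result is an abstract set system, whereas the lower bound of~\cite{JU} holds for scheduling. What we add is to read weights as lengths and to let deadlines define feasibility. A single inequality then covers all deviations, and the instance is a scheduling game from the start.

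\section{Preliminaries}
Let $J$ be a finite set of items with weights $w_j\ge0$, and write $w(T)=\sum_{j\in T}w_j$. Player $i\in\{1,\dots,n\}$ selects a set $S_i$ from a downward closed family $\mathcal S_i\subseteq2^J$ that contains $\emptyset$. Her payoff is $w(S_i)$ if $S_i$ is disjoint from the sets of all other players, and $-\infty$ otherwise. The value of a profile $S$ of disjoint sets is $w(S)=\sum_iw(S_i)$. We denote a profile of maximum value by $\opt$, and assume $w(\opt)>0$.

In a \emph{throughput scheduling game}, each player owns some machines and the items are jobs. A set is feasible for a player if she can process it on her machines without preemption, with every job meeting its deadline. All our jobs are released at time~$0$. Machines are \emph{identical} if processing times do not depend on the machine, and \emph{unrelated} if they may do so arbitrarily.

In the sequential game, each player moves once, and we number the players in order of their moves. A strategy specifies a set for every history of earlier moves. Fix $\alpha\ge1$. A strategy profile is an \emph{$\alpha$-approximate subgame perfect equilibrium} if, after every history, the player to move receives at least $1/\alpha$ times what any other move would give her, with later players following the profile. The \emph{sequential \poa} of a class of games is the supremum of $w(\opt)/w(S)$ over its games, all orders of the players, and all outcomes $S$ of such equilibria.

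Call an item \emph{free} if no earlier player has selected it. Call a move $S_i\in\mathcal S_i$ \emph{$\alpha$-greedy} if it consists of free items and $\alpha w(S_i)\ge w(T)$ for every set $T\in\mathcal S_i$ of free items. The following observation is from~\cite{JU}; we include a proof for completeness.

\begin{lemma}\label{lem:greedy}
The outcomes of $\alpha$-approximate subgame perfect equilibria are exactly the sequences of $\alpha$-greedy moves.
\end{lemma}
\begin{proof}
In an equilibrium, players select only free items after every history, because any other move pays $-\infty$ and $\emptyset$ pays $0$. Against successors who behave in this way, a set $T$ of free items pays exactly $w(T)$. So the equilibria are the profiles that are $\alpha$-greedy after every history. Any sequence of $\alpha$-greedy moves extends to such a profile: after all other histories, select a heaviest feasible set of free items.\qed
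\end{proof}

\section{An Illustrating Example}
The idea is already visible for two players and $\alpha=1$.

\begin{example}\label{ex:two}
Two players own one of two identical machines each. Cut $[0,4]$ into the pieces $C=[0,1]$, $B=[1,2]$ and $A=[2,4]$. Each piece gives two jobs. Their processing time and weight are the length of the piece, and their deadline is its right end.\eoe
\end{example}

\begin{figure}[h]
\centering
\setlength{\unitlength}{8mm}
\begin{picture}(13,2.8)
\put(0,1.3){player 1}
\put(0,0.3){player 2}
\put(2.5,2.1){\makebox(4,0.6){optimum}}
\put(2.5,1){\framebox(1,0.8){$C$}}
\put(3.5,1){\framebox(1,0.8){$B$}}
\put(4.5,1){\framebox(2,0.8){$A$}}
\put(2.5,0){\framebox(1,0.8){$C$}}
\put(3.5,0){\framebox(1,0.8){$B$}}
\put(4.5,0){\framebox(2,0.8){$A$}}
\put(8.5,2.1){\makebox(4,0.6){equilibrium}}
\put(8.5,1){\framebox(2,0.8){$A$}}
\put(10.5,1){\framebox(2,0.8){$A$}}
\put(8.5,0){\framebox(1,0.8){$B$}}
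\put(9.5,0){\framebox(1,0.8){$B$}}
\end{picture}
\caption{Two schedules for Example~\ref{ex:two}, with time running from left to right.}\label{fig:two}
\end{figure}

The optimum processes all six jobs and has value $8$; see Figure~\ref{fig:two}. In sequential play, player~1 may take both $A$-jobs. This keeps her machine busy until time $4$, so she cannot do better. Everything left is due by time $2$, and player~2 fills this time with both $B$-jobs. The $C$-jobs are lost, and the ratio is $8/6$.

\section{Symmetric Set Packing Games}
A game is \emph{symmetric} if there are a downward closed family $\mathcal S$ and positive integers $x_1,\dots,x_n$ such that $\mathcal S_i$ consists of all unions of $x_i$ members of $\mathcal S$. Put $x=\sum_ix_i$. Scheduling games on identical machines are symmetric, with $x_i$ the number of machines of player~$i$.

\subsection{Sequential Price of Anarchy}

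\begin{theorem}[de Jong and Uetz~\cite{JU}]\label{thm:main}
For every $\alpha\ge1$, symmetric set packing games have sequential $\poa=\sqrt[\alpha]{e}/(\sqrt[\alpha]{e}-1)$ with respect to $\alpha$-approximate subgame perfect equilibria.
\end{theorem}

We start with the instance for the lower bound.

\begin{example}\label{ex:main}
There are $n\ge2$ players, each owning one of $n$ identical machines. Let $q=1-1/(\alpha n)$, and cut $[0,1]$ at the points $q,q^2,\dots,q^n$. For each of the $n+1$ pieces $[a,b]$, create $n$ jobs with deadline $b$, and with processing time and weight $b-a$.\eoe
\end{example}

\begin{lemma}\label{lem:lower}
Example~\ref{ex:main} has an $\alpha$-approximate subgame perfect outcome $S$ with $w(S)=(1-q^n)\,w(\opt)$.
\end{lemma}
\begin{proof}
Every machine can process one job from each piece, during that piece. This covers all jobs, so $w(\opt)=n$.

Now let player $i$ take the $n$ jobs from $[q^i,q^{i-1}]$. Their total length is $n(1-q)q^{i-1}=q^{i-1}/\alpha$, so she finishes them by their deadline $q^{i-1}$. All jobs that are free at her turn are due by $q^{i-1}$, and weight equals length, so no move is worth more than $q^{i-1}=\alpha w(S_i)$. Hence Lemma~\ref{lem:greedy} applies. Only the $n$ jobs from $[0,q^n]$ are left over, so $w(S)=n(1-q^n)$.\qed
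\end{proof}

Next comes the upper bound.

\begin{lemma}\label{lem:upper}
Every $\alpha$-approximate subgame perfect outcome $S$ of a symmetric game satisfies
\[
w(S)\ \ge\ \Bigl(1-\prod_{i=1}^n\Bigl(1-\frac{x_i}{\alpha x}\Bigr)\Bigr)\,w(\opt)\,.
\]
\end{lemma}
\begin{proof}
Let $r_i=w(\opt)-\sum_{j\le i}w(S_j)$. By downward closure, the items of $\opt$ split into $x$ disjoint members of $\mathcal S$. At the turn of player~$i$, the free parts of these sets weigh at least $r_{i-1}$ in total, and she could take the $x_i$ heaviest of these parts. By Lemma~\ref{lem:greedy},
\[
r_{i-1}-r_i=w(S_i)\ge\frac{x_i}{\alpha x}\,r_{i-1}\,,
\qquad\text{that is,}\qquad
r_i\le\Bigl(1-\frac{x_i}{\alpha x}\Bigr)r_{i-1}\,.
\]
The factors are nonnegative, so $r_n\le r_0\prod_i(1-x_i/(\alpha x))$, which is the claim.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Since $1-t\le e^{-t}$, the product in Lemma~\ref{lem:upper} is at most $e^{-1/\alpha}$. In Lemma~\ref{lem:lower}, $q^n\to e^{-1/\alpha}$ as $n\to\infty$. So the sequential \poa\ equals $1/(1-e^{-1/\alpha})=\sqrt[\alpha]{e}/(\sqrt[\alpha]{e}-1)$.\qed
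\end{proof}

For $\alpha=1$, the value is $e/(e-1)\approx1.58$.

\subsection{Unit Jobs and Fixed Numbers of Players}
The proof of Theorem~\ref{thm:main} is complete. Two refinements follow by cutting the jobs of Example~\ref{ex:main} into smaller ones. The first recovers a feature of the instance in~\cite{JU}.

\begin{corollary}\label{cor:unit}
Theorem~\ref{thm:main} remains true for scheduling games on identical machines with one machine per player, in which all weights and processing times equal~$1$.
\end{corollary}
\begin{proof}
For rational $\alpha$, scale Example~\ref{ex:main} so that all data are integers. Replace each job of length $p$ by $p$ unit jobs with the same deadline. Both schedules in Lemma~\ref{lem:lower} remain feasible and weight still equals length, so its proof carries over. For irrational $\alpha$, let a rational $\alpha'\ge1$ increase to $\alpha$, and note that $\alpha'$-greedy moves are $\alpha$-greedy.\qed
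\end{proof}

The second shows that Lemma~\ref{lem:upper} is tight for all values of its parameters.

\begin{theorem}\label{thm:exact}
Fix $\alpha\ge1$ and positive integers $x_1,\dots,x_n$. Symmetric games with these parameters have
\[
\text{sequential }\poa=\Bigl(1-\prod_{i=1}^n\Bigl(1-\frac{x_i}{\alpha x}\Bigr)\Bigr)^{-1},
\]
and a scheduling game on identical machines attains this value.
\end{theorem}
\begin{proof}
The product does not depend on the order of the players, so Lemma~\ref{lem:upper} gives the upper bound. For the lower bound, let $d_i=\prod_{j\le i}(1-x_j/(\alpha x))$, with $d_0=1$. Cut $[0,1]$ at $d_1,\dots,d_n$, and create $x$ jobs per piece as in Example~\ref{ex:main}. Then split each job from $[d_i,d_{i-1}]$ into $x_i$ equal jobs with the same deadline. As before, the $x$ machines can process everything, so $w(\opt)=x$.

The piece $[d_i,d_{i-1}]$ now yields $x\,x_i$ jobs of length $d_{i-1}/(\alpha x)$. Player~$i$ takes them all and puts $x$ on each of her $x_i$ machines. Each machine earns $d_{i-1}/\alpha$, and none could earn more than $d_{i-1}$ from free jobs. These moves are therefore $\alpha$-greedy, and they give $w(S)=x(1-d_n)$.\qed
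\end{proof}

By Bernoulli's inequality, the product is at most $(1-1/(\alpha x))^x$, with equality exactly when all $x_i=1$. This recovers the bound $(\alpha x)^x/((\alpha x)^x-(\alpha x-1)^x)$ of~\cite{JU}, and shows that it is attained only in that case.

\section{$k$-Collusion Price of Anarchy}
We now drop symmetry and sequential play. Following~\cite{HTW,JU}, a profile $S$ of disjoint sets is an \emph{$\alpha$-approximate $k$-collusion Nash equilibrium} if
\[
\alpha\sum_{i\in K}w(S_i)\ \ge\ \sum_{i\in K}w(T_i)
\]
for every set $K$ of at most $k$ players, and all disjoint sets $T_i\in\mathcal S_i$, $i\in K$, that avoid the items held by players outside $K$. The $k$-collusion \poa\ is the supremum of $w(\opt)/w(S)$ over these equilibria.

\begin{theorem}\label{thm:coll}
Let $\alpha\ge1$, $n\ge2$ and $1\le k\le n$. Set packing games with $n$ players have $k$-collusion $\poa=\alpha+\frac{n-k}{n-1}$, and a scheduling game on unrelated machines attains this value.
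\end{theorem}

The value is that of~\cite[Theorem~8]{JU}. Our upper bound is the double counting used there, written as an average; see~\cite{RS} for the same count in another class of games.

\begin{proof}[of the upper bound]
In a coalition $K$ of size $k$, each member $i$ could switch to the part of $\opt_i$ that no outsider holds. Hence
\[
\alpha\sum_{i\in K}w(S_i)\ \ge\ \sum_{i\in K}w(\opt_i)-\sum_{i\in K,\ j\notin K}w(\opt_i\cap S_j)\,.
\]
Choose $K$ uniformly at random. Then $i\in K$ has probability $k/n$, and for $j\ne i$, the event that $i\in K$ and $j\notin K$ has probability $\frac kn\cdot\frac{n-k}{n-1}$. Taking expectations and dividing by $k/n$ gives
\[
\alpha w(S)\ \ge\ w(\opt)-\frac{n-k}{n-1}\sum_{i\ne j}w(\opt_i\cap S_j)\,.
\]
The last sum is at most $w(S)$.\qed
\end{proof}

The next instance takes its weights from~\cite[Example~5]{JU}. The processing times are our addition.

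\begin{example}\label{ex:coll}
Player $i$ owns machine $i$, and all deadlines equal $n^2$. For each ordered pair $i\ne j$, there is a job $(i,j)$ of weight $1$, which takes time $n$ on machine $i$ and time $1$ on machine $j$. For each $i$, there is also a private job of weight $b=\alpha(n-1)-(k-1)\ge0$, which takes time $n^2-n+1$ on machine $i$. All other processing times exceed the deadline.\eoe
\end{example}

\begin{proof}[of the lower bound]
Machine $j$ can process its private job together with all $n-1$ jobs $(i,j)$, so $w(\opt)=n(n-1)+nb$. In $S$, let player $i$ take the $n-1$ jobs $(i,j)$, which need time $n(n-1)$. The ratio is $1+b/(n-1)=\alpha+\frac{n-k}{n-1}$.

Consider a deviation by a coalition $K$ with $|K|\le k$. It can use only the private jobs of its members and the jobs $(i,j)$ with $i\in K$. Charge to $i\in K$ her private job and the jobs $(i,j)$, as far as they are used. If her private job is unused, the charge is at most $n-1$. Otherwise, machine $i$ has only time $n-1$ left, so every used job $(i,j)$ runs on machine $j$, and $j\in K\setminus\{i\}$. The charge is then at most $b+k-1$. In both cases it is at most $\alpha(n-1)=\alpha w(S_i)$, so $S$ is an equilibrium.\qed
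\end{proof}

Taking $k=1$ gives the value $\alpha+1$ for $\alpha$-approximate Nash equilibria.

\section{Conclusions}
For symmetric games, the greedy recurrence describes the worst case of sequential play exactly, and the worst instance is obtained by using its solution as a list of deadlines. For collusion, our tight instance needs unrelated machines. We have not determined the $k$-collusion price of anarchy for identical machines.

\end{document}
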